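\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pin}{\mathsf P}
\newcommand{\En}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\lto}{\rightsquigarrow}
\title{The Ground State and Entropy of Very Deep Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly initialized Multi-Layer Perceptron (MLP) defines an energy landscape over its inputs. Winer and Hanin analyzed this landscape with replicas and found that in shallow networks it depends strongly on the activation. We ask what remains of it when the depth $L$ is large, with the width $N$ sent to infinity first. For a class of odd activations containing $\tanh$ and $\sin$, the answer is universal and explicit. In the case of $\tanh$, the minimum of the output over all inputs is asymptotic to $-\pi N/2L$. The inputs with output below $-eN/L$ have Gaussian volume $\exp(-(2e\tan e-e^2+o(1))N/L)$. Other activations in the class only change the unit of energy. At every fixed temperature the Gibbs measure becomes replica symmetric as $L\to\infty$, and we give its overlaps as explicit functions of the layer. We obtain the same results for shaped networks with a negative cubic term, for which this proves a replica prediction of Winer and Hanin. The proofs do not use replicas.
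\end{abstract}

\section{Introduction}

The effect of depth on a random neural network is well understood at any one input. In a $\tanh$ network with weight variance $1/\text{fan-in}$, the mean squared activation in layer $\ell$ decays like $1/2\ell$, and this law depends on the activation only through its Taylor expansion at zero \cite{RYH}. Much less is known about inputs chosen after the weights have been seen.

Winer and Hanin \cite{WH} proposed to study such inputs by treating the output $H(x)$ of an MLP as a Hamiltonian with quenched weights. They derived replica equations with a pair of unknown matrices in each layer, and solved them exactly for linear networks. For non-linear networks their numerical solutions show two kinds of behavior.
\begin{itemize}
\item[(i)] \textbf{Shallow networks are sensitive to the activation.} With one hidden layer, $\sin$ appears to give full replica symmetry breaking (RSB), while $\tanh$ was replica symmetric at the temperatures tested.
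\item[(ii)] \textbf{Deep shaped networks look simple.} When the non-linearity is weakened with depth, a replica symmetric ansatz leads to a pair of non-linear ODEs, which they integrate numerically.
\end{itemize}
The $\tanh$ and $\sin$ networks in (i) are both at criticality, so they can be made very deep without any shaping. This suggests the following
\begin{equation}\label{eq:Q}
\text{\underline{Question}:}\quad\textit{How negative can the output of a very deep MLP be, and how many inputs come close?}
\end{equation}

One reason to ask is that the two solvable approximations disagree. Let the width and input dimension be of order $N$, and let the output weights have unit variance. On the sphere of radius $\sqrt N$, a deep linear network reaches outputs of order $N$ at every depth. The Gaussian process with the kernel of a depth $L$ $\tanh$ network reaches at least order $N/\sqrt L$. We will see that the true order is $N/L$.

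A second reason is that \eqref{eq:Q} tests whether universality at large depth extends to the worst case. An adversary is free to drive the early layers far into the non-linear range, where $\sin$ and $\tanh$ have nothing in common. It can also try to make later preactivations non-Gaussian. We will see that, to leading order, neither strategy helps.

Here is an informal summary of the results, for odd activations $\sigma(z)=z-\gamma z^3/3+\cdots$ with $\gamma>0$. Precise statements are in \S\ref{sec:results}.
\begin{itemize}
\item The ground state energy, over all inputs of any norm, is
\[
\inf_x H(x)\approx-\frac{\pi}{2\sqrt\gamma}\,\frac NL .
\]
\item For a typical network and $0<e<\pi/2$, a Gaussian input satisfies $H(x)\le -eN/(\sqrt\gamma L)$ with probability about
\[
\exp\Big(-\frac NL\big(2e\tan e-e^2\big)\Big).
\]
The pole of the tangent lies exactly at the ground state.
\item At inverse temperature $\beta$ the Gibbs measure selects the level $e$ with $2\tan e\,(1+e\tan e)=\beta/\sqrt\gamma$. The overlaps in the deep layers concentrate. For example, the angle between the final hidden layers of two samples has cosine $2\sin^2e/(1+\sin^2e)$. In this sense depth restores replica symmetry, even for $\sin$.
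\item For the shaped networks in (ii) with negative cubic coefficient, the entropy acquires one more explicit term. Replica symmetry again holds in the limit, and our overlaps solve the ODEs of \cite{WH}.
\end{itemize}

\section{Related Literature}

The closest work is \cite{WH}, from which we take the model and the scaling of temperature for shaped networks. With one hidden layer the model is a perceptron. Variational formulas for perceptron free energies were proved recently; see \cite{OAI,CM} and the references in \cite{CM}. These concern a single non-linear layer. We know of no earlier determination, rigorous or heuristic, of the ground state or entropy in \eqref{eq:Q}.

The large depth behavior at fixed inputs is developed in \cite{RYH}, and shaped activations in \cite{Martens,LNR}. Hanin and Zlokapa \cite{HZ} observed that, on finitely many inputs, an infinitely wide odd shaped network acts as a linear map composed with a radial rescaling. Our Proposition \ref{prop:normal} extends this observation to exponentially rare inputs. For these the rescaling depends on the norms in all the hidden layers, and that dependence produces the tangent. Large deviations over the weights, with the input dimension fixed, are studied in \cite{Macci}.

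Another line of work bounds random networks uniformly over their inputs. It includes estimates on the growth of Gaussian width through the layers \cite{GSB}, Lipschitz constants of ReLU networks \cite{Dirksen}, and derivative bounds for very wide $\tanh$ networks \cite{DFZ}. Theorem \ref{thm:ground} can be read as the exact asymptotic Gaussian width of the range of a deep network.

Several of our tools are borrowed. We use Gordon's comparison inequality \cite{Gordon,TOH}, which Stojnic applied to multilayer networks to bound injectivity capacities \cite{Stojnic}. We boost a second moment estimate by concentration of measure, an idea due to Frieze \cite{Frieze}. The principle that a random projection of nearly orthogonal vectors looks Gaussian goes back to Diaconis and Freedman \cite{DF}. Finally, the sums of Gram matrices in \S\ref{sec:DLN} are relatives of matrix Dufresne and Kesten variables \cite{RV,GBL}; we derive what we need about them directly.

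\subsection*{Plan for the Rest of the Paper}

Section \ref{sec:model} defines the model and states three theorems. Section \ref{sec:DLN} solves a large deviation problem for deep linear networks, and Section \ref{sec:nonlinear} transfers the solution to non-linear ones. Section \ref{sec:ground} bounds the output uniformly over all inputs, by an independent argument. Section \ref{sec:thermo} combines these steps to prove the theorems. Two technical estimates are proved in the appendices.

\section{Multilayer Perceptrons at Large Depth}\label{sec:model}

\subsection{Defining the Model}

Norms, inner products and traces are normalized: for $u,v\in\R^m$ we write $(u,v)=m^{-1}\sum_iu_iv_i$ and $\norm v^2=(v,v)$, and $\ntr=N^{-1}\operatorname{tr}$. The network is
\[
y^{(0)}=\sqrt\tau\,x,\qquad y^{(\ell)}=\sigma\big(W^{(\ell)}y^{(\ell-1)}\big)\quad(1\le\ell\le L),\qquad H(x)=\sum_{i=1}^Na_iy_i^{(L)}.
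\]
The hidden layers have width $N$. The input dimension $N^{(0)}$ is such that $N^{(0)}/N$ tends to a fixed positive constant. All weights are independent centered Gaussians, with variance $1/\text{fan-in}$ for $W^{(\ell)}$ and variance $1$ for $a$. We assume throughout that
\begin{equation}\label{eq:sigma}
\sigma\text{ is smooth, odd and bounded},\qquad|\sigma'|\le1,\qquad\sigma(z)=z-\tfrac\gamma3z^3+O(z^5)\ \text{ with }\gamma>0 .
\end{equation}
Thus $\gamma=1$ for $\tanh$ and $\gamma=1/2$ for $\sin$. The input scale $\tau=\tau_L>0$ is bounded, and we assume that
\[
\kappa=\lim_{L\to\infty}\frac1{\gamma L\tau_L}\in[0,\infty)
\]
exists. The ordinary MLP has $\tau=1$ and $\kappa=0$. Shaped networks correspond to $\tau=1/L$; see \S\ref{sec:shaped}.

Let $\Pin$ be the standard Gaussian measure on inputs. The Gibbs measure is $Z_\beta^{-1}\exp(-\beta H(x))\Pin(dx)$. The overlaps of samples $x_1,x_2$ are $Q^{(\ell)}_{ab}=(y^{(\ell)}(x_a),y^{(\ell)}(x_b))$. We set
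\[
N_*=\frac NL,\qquad\En(x)=-\frac{\sqrt\gamma\,H(x)}{N_*}.
\]

\subsection{The Order of Limits}

As in \cite{WH}, the width diverges before the depth. An event holds \emph{typically} if, for each sufficiently large $L$, its probability tends to one as $N\to\infty$. We write $X\lto x$ if, for every $\eps>0$, typically $|X-x|\le\eps$. An event is \emph{negligible} if, for every $M$ and all $L\ge L_0(M)$, its probability is at most $\exp(-MN_*)$ for all large $N$. Constants $c,C$ never depend on $N$ or $L$.

\subsection{Statement of Results}\label{sec:results}

\begin{theorem}[Ground state]\label{thm:ground}
We have $\displaystyle\sup_{x\in\R^{N^{(0)}}}\En(x)\lto\frac\pi2$.
\end{theorem}

For $0\le e<\pi/2$ define
\begin{equation}\label{eq:I}
I(e)=2e\tan e-e^2+\frac{\kappa e^2}{2\cos^2e},\qquad\text{so that}\qquad I'(e)=(1+e\tan e)\Big(2\tan e+\frac{\kappa e}{\cos^2e}\Big).
\end{equation}
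The derivative increases strictly from $0$ to $\infty$.

\begin{theorem}[Entropy]\label{thm:entropy}
For $0<e<\pi/2$ we have $N_*^{-1}\log\Pin\{x:\En(x)\ge e\}\lto-I(e)$.
\end{theorem}

To describe the overlaps, fix $e\in(0,\pi/2)$. For $0\le t\le1$ put $\theta=e(1-t)$ and
\begin{equation}\label{eq:profiles}
\begin{gathered}
c_0(t)=\frac{\cos^2e}{\cos^2\theta},\qquad
q_0(t)=\frac{\kappa e+\sin2e}{\cos^2\theta}\Big[(1+\theta\tan\theta)\tan e-(1+e\tan e)\tan\theta\Big],\\
D(t)=\kappa+2\int_0^t\big(c_0(s)+q_0(s)\big)\,ds .
\end{gathered}
\end{equation}

\begin{theorem}[Free energy and replica symmetry]\label{thm:gibbs}
Fix $\beta>0$, and let $e$ solve $I'(e)=\beta/\sqrt\gamma$. Then
\[
N_*^{-1}\log Z_\beta\lto\beta e/\sqrt\gamma-I(e).
\]
Let $x_1,x_2$ be independent samples from the Gibbs measure. Under the joint law of weights and samples, $\En(x_1)\lto e$, and for each $t\in(0,1]$
\[
\gamma L\,Q^{(\lfloor tL\rfloor)}_{ab}\lto\frac{c_0(t)\,\delta_{ab}+q_0(t)}{D(t)},\qquad a,b\in\{1,2\}.
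\]
\end{theorem}

Replacing $\sigma(z)$ by $\sqrt\gamma\,\sigma(z/\sqrt\gamma)$ and $\tau$ by $\gamma\tau$ multiplies every activation by $\sqrt\gamma$. \emph{In all proofs we therefore take $\gamma=1$.} We will often use the variance map
\[
\cV(K)=\E\,\sigma(\sqrt Kg)^2=K-2K^2+O(K^3),\qquad g\sim\mathcal N(0,1).
\]
By \eqref{eq:sigma}, $|\sigma(z)|<|z|$ for $z\ne0$, so $0<\cV(K)<K$ for $K>0$.

\subsection{Deep Networks With Shaped Activation}\label{sec:shaped}

The shaped activation is $\sqrt L\,\sigma(z/\sqrt L)=z+\psi z^3/3L+\cdots$, with $\psi=-\gamma<0$.\footnote{The higher order terms must be kept. With the exact cubic, $H$ is an odd polynomial of degree $3^L$ and $Z_\beta=\infty$.} Its activations are exactly $\sqrt L$ times those of the network above with $\tau=1/L$. The theorems therefore apply with $\kappa=1/|\psi|$. The ground state energy of the shaped network is asymptotic to $-\pi N/(2\sqrt{|\psi|L})$. In the regime of \cite{WH}, where $\beta^2L$ is fixed, its overlap matrix at layer $tL$ converges to $c(t)\delta_{ab}+q(t)$, where
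\[
c=\frac{c_0}{|\psi|D},\qquad q=\frac{q_0}{|\psi|D},\qquad I'(e)=\sqrt{\beta^2L/|\psi|}.
\]

These formulas agree with the replica calculation. In \cite[\S5]{WH} the drift of $\log c$ is $A=2\psi(c+q)$, the momenta are $p_u=(\log c)'-A$ and $p_v=(q/c)'+p_u$, and the equations of motion read $p_u'=-2\psi c\,p_v$ and $p_v'=-Ap_v$. Our profiles give $A=-D'/D$, $p_u=(\log c_0)'$ and $p_v=e^2D/\cos^2e$, which solve both equations. As $\psi\to0$ they reduce to the deep linear solution $c=1$, $q=\beta^2Lt$.

\subsection{Warmup: Where the Tangent Comes From}

This subsection is heuristic and is not used in the proofs. Once the activations are small, a layer acts approximately as $y\mapsto(1-\norm y^2)Wy$. Let $X_j$ be the activations of the linear network with the same weights. Multiplying the scalar gains gives
\[
H\approx\frac{N\,(a,X_L)}{\sqrt{1+2\sum_{j\le L}\norm{X_j}^2}}.
\]
An extreme input must make a linear form large while keeping the total activity of the hidden layers small. Introduce a Lagrange multiplier $\mu$ for that activity. The variance $c(t)$ at layer $tL$ then obeys the Liouville equation $(\log c)''=\mu c$. Its solution is $\cos^2\omega/\cos^2(\omega(1-t))$, where $\mu=2\omega^2/\cos^2\omega$. We will find that the angle $\omega$ equals the energy $e$. The ground state corresponds to $\mu\to\infty$, that is, to $\omega\to\pi/2$.

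\section{Deep Linear Networks}\label{sec:DLN}

Let $n=n_L\le L$ with $n/L\to1$. Let $W_2,\dots,W_n$ be independent $N\times N$ weight matrices, and put $B_1=\mathrm{Id}$ and $B_j=W_jB_{j-1}$. For $\xi\in\R^N$ define
\[
U(\xi)=-\sqrt L\,(a,B_n\xi),\qquad V_j(\xi)=\frac1L\sum_{i\le j}\norm{B_i\xi}^2,\qquad V=V_n .
\]
This section studies $(U,V)$ under the standard Gaussian measure $\Gamma$ on $\R^N$, with the weights quenched. We use the norm
\[
\norm\xi_*=\max\big\{|U(\xi)|,\norm{B_1\xi},\dots,\norm{B_n\xi}\big\}.
\]
The functions $U$, $\sqrt V$ and $\norm{B_j\xi}$ are all $1$-Lipschitz for this norm.

For fixed $j\ge2$, $\norm{B_j}_{\rm op}^2$ converges as $N\to\infty$ to $j^j/(j-1)^{j-1}<3j$. This is the edge of the Fuss--Catalan law \cite{BBCC}, and strong convergence of real Gaussian matrices \cite{Schultz} excludes outliers. Also $\norm{B_n^Ta}\to1$. Hence, typically,
\begin{equation}\label{eq:op}
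\max_j\norm{B_j}_{\rm op}^2\le3L\qquad\text{and}\qquad\norm\xi_*\le2\sqrt L\,\norm\xi\quad\text{for all }\xi .
\end{equation}

\subsection{RMT Analysis}

For $\mu,\eta\ge0$ let
\[
R=\Big(\mathrm{Id}+\frac\mu{L^2}\sum_{j=1}^nB_j^TB_j+\frac\eta LB_n^TB_n\Big)^{-1},\qquad s_j(\mu,\eta)=\ntr\,B_jRB_j^T .
\]

\begin{lemma}\label{lem:rmt}
We have $\max_j|s_j-\exp\varphi(j/n)|\lto0$, where $\varphi$ is the unique solution on $[0,1]$ of
\begin{equation}\label{eq:liouville}
\varphi''=\mu\exp\varphi,\qquad\varphi(0)=0,\qquad\varphi'(1)=-\eta\exp\varphi(1).
\end{equation}
The same uniform convergence holds for the derivatives in $\eta$ at $\eta=0$.
\end{lemma}

\begin{proof}
Put $\lambda_j=\mu/L^2+(\eta/L)\mathbf 1_{j=n}$, $p_j=\sum_{i\ge j}\lambda_is_i$ and $s_0=1$. The identity $\ntr RR^{-1}=1$ says that $s_1=s_0(1-p_1)$.

For $j\ge2$ write $\sum_{i\ge j}\lambda_iB_i^TB_i=B_j^TTB_j$, where $T$ does not involve $W_j$, and let $F=B_jRB_{j-1}^T$. Then $s_j=N^{-1}\sum_{k,l}(W_j)_{kl}F_{kl}$, and
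\[
\frac{\partial F_{kl}}{\partial(W_j)_{kl}}=\big(1-(B_jRB_j^TT)_{kk}\big)(B_{j-1}RB_{j-1}^T)_{ll}-F_{kl}(TF)_{kl}.
\]
Gaussian integration by parts gives
\[
\E s_j=\E\big[s_{j-1}(1-p_j)\big]-N^{-1}\E\ntr F^TTF .
\]
Fix $L$. We have $\norm R_{\rm op}\le1$, and all moments of $\norm{W_i}_{\rm op}$ are bounded in $N$. So the last term vanishes as $N\to\infty$, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}s_j\to0$. Every subsequential limit of $(\E s_j)_j$ thus satisfies
\[
s_0=1,\qquad s_j=s_{j-1}(1-p_j),\qquad p_j=\sum_{i\ge j}\lambda_is_i,\qquad s_j\ge0.
\]
It follows that $s_j\le1$ and $Lp_j\le\mu+\eta$. The linear interpolations of $s_j$ and $Lp_j$ in $t=j/n$ are therefore uniformly Lipschitz. Any limit $(s,p)$ as $L\to\infty$ satisfies
\[
s'=-sp,\qquad p'=-\mu s,\qquad s(0)=1,\qquad p(1)=\eta s(1),
\]
so $\log s$ solves \eqref{eq:liouville}. If $\Delta$ denotes the difference between two solutions, integration by parts gives
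\[
\int(\Delta\varphi')^2+\mu\int\Delta\varphi\,\Delta(\exp\varphi)+\eta\,\Delta\varphi(1)\,\Delta(\exp\varphi)(1)=0 .
\]
Each term is nonnegative, so the solution is unique. This proves the first claim.

The same identity for the linearized problem shows that it is non-degenerate. By the implicit function theorem, $\varphi$ is differentiable in $\eta$ in the uniform norm. By \eqref{eq:op}, $0\preceq\partial_\eta^2R\preceq18R$. Since $s_j\le\ntr B_jB_j^T\to1$, typically $0\le\partial^2_\eta s_j\le19$ for all $j$ and all $\eta\ge0$. Comparing the derivatives with difference quotients proves the second claim.
\end{proof}

From now on $\eta=0$. For $\omega\in[0,\pi/2)$, the solution of \eqref{eq:liouville} is
\begin{equation}\label{eq:sol}
\exp\varphi(t)=\frac{\cos^2\omega}{\cos^2\theta},\qquad\text{where}\quad\theta=\omega(1-t),\quad\mu=\mu(\omega)=\frac{2\omega^2}{\cos^2\omega}.
\end{equation}
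We need two consequences. First, $-\partial_\mu N_*^{-1}\log\det R=L^{-1}\sum_js_j\lto\sin(2\omega)/2\omega$. The left side is monotone in $\mu$, so we may integrate. Since $\mu'(\omega)\sin(2\omega)/2\omega=4\tan\omega\,(1+\omega\tan\omega)$, we get
\begin{equation}\label{eq:logdet}
N_*^{-1}\log\det R\lto2\omega^2-4\omega\tan\omega .
\end{equation}
Second, let $\omega>0$. The function $f=-\partial_\eta\varphi$ solves $f''=2\omega^2f/\cos^2\theta$ with $f(0)=0$ and $f'(1)=\cos^2\omega$. The solutions of this ODE are spanned by $\tan\theta$ and $1+\theta\tan\theta$. So, uniformly in $j$ and with $t=j/n$,
\begin{equation}\label{eq:chi}
\frac1L\ntr\,B_jRB_n^TB_nRB_j^T=-\partial_\eta s_j\lto\frac{\cos^4\omega}{\omega\cos^2\theta}\Big[\frac{(1+\theta\tan\theta)\tan\omega}{1+\omega\tan\omega}-\tan\theta\Big].
\end{equation}

\subsection{The Saddle Point}

For $u\in\R$ and $v>0$ define
\[
J(u,v;\omega)=\frac{u^2-2v\omega^2}{2\cos^2\omega}+2\omega\tan\omega-\omega^2,\qquad J^*(u,v)=\sup_{0\le\omega<\pi/2}J(u,v;\omega).
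\]
For $0<e<\pi/2$ define $u_e,v_e>0$ by
\[
u_e^2=e^2(\kappa+2v_e)=(1+e\tan e)(\kappa e^2+e\sin2e).
\]

\begin{lemma}\label{lem:saddle}
Let $e=|u|/\sqrt{\kappa+2v}$. If $e\ge\pi/2$, then $J^*(u,v)=\infty$. Otherwise $J^*(u,v)\ge J(u,v;e)=I(e)$. For $0<e<\pi/2$ this inequality is strict unless $(|u|,v)=(u_e,v_e)$.
\end{lemma}

\begin{proof}
We have $u^2-2v\omega^2=\kappa e^2+2v(e^2-\omega^2)$. If $e\ge\pi/2$ this is nonnegative, and we let $\omega\to\pi/2$. Otherwise, at $\omega=e$ we find $J=I(e)$ and $\partial_\omega J=2e(v_e-v)/\cos^2e$.
\end{proof}

Let $\nu_{\omega,u}$ be the probability measure whose density with respect to $\Gamma$ is proportional to
\[
\exp\big(N_*(bU-\mu V/2)\big),\qquad\mu=\mu(\omega),\quad b=u/\cos^2\omega .
\]
Write $\Bx(u,v;\delta)=\{\xi:|U-u|\le\delta,\ |V-v|\le\delta\}$. Abbreviate $\nu_e=\nu_{e,u_e}$ and $\Bx_e(\delta)=\Bx(u_e,v_e;\delta)$. Finally, let $\Bad_e(\eps)$ be the set of pairs $(\xi,\xi')$ such that, for some $j$, one of
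\[
\norm{B_j\xi}-\sqrt{(c_0+q_0)(j/n)},\qquad\norm{B_j\xi'}-\sqrt{(c_0+q_0)(j/n)},\qquad\norm{B_j(\xi-\xi')}-\sqrt{2c_0(j/n)}
\]
exceeds $\eps$ in absolute value.

\begin{lemma}\label{lem:tilt}
For fixed parameters and fixed $\delta,\eps>0$, the following hold typically.
\begin{itemize}
\item[(a)] On $\Bx(u,v;\delta)$ we have $\big|N_*^{-1}\log(d\nu_{\omega,u}/d\Gamma)-J(u,v;\omega)\big|\le C\delta$, where $C=C(\omega,u)$.
\item[(b)] $\nu_e(\Bx_e(\delta))\ge1/2$, and $\nu_e^{\otimes2}(\Bad_e(\eps))\le\exp(-N_*\eps^2/100)$.
\end{itemize}
\end{lemma}

\begin{proof}
The measure $\nu_{\omega,u}$ is Gaussian, with covariance $R$ and mean $m=-bRB_n^Ta/\sqrt L$. The vector $a$ is independent of the $B_j$, so as $N\to\infty$ each quadratic form in $a$ may be replaced by a normalized trace. By \eqref{eq:sol} and \eqref{eq:logdet}, the logarithm of the normalizing constant, divided by $N_*$, is
\[
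\frac{\log\det R}{2N_*}+\frac{b^2}2(a,B_nRB_n^Ta)\lto\omega^2-2\omega\tan\omega+\frac{b^2}2\cos^2\omega .
\]
Subtracting this limit from $bu-\mu v/2$ gives $J(u,v;\omega)$. This proves (a).

Now take $\omega=e$ and $u=u_e$. Then $U(m)\lto b\cos^2e=u_e$. By \eqref{eq:sol} and \eqref{eq:chi}, $s_j-c_0(j/n)\lto0$ and $\norm{B_jm}^2-q_0(j/n)\lto0$, uniformly in $j$. The means of $\norm{B_j\xi}^2$ and $\norm{B_j(\xi-\xi')}^2$ are $s_j+\norm{B_jm}^2$ and $2s_j$. In particular, the mean of $V$ tends to
\[
\int_0^1(c_0+q_0)=\frac{\sin2e}{2e}+\frac{(\kappa e+\sin2e)\tan e}2=v_e .
\]
Write $\xi=m+R^{1/2}g$ with $g$ standard Gaussian. By \eqref{eq:op}, each of $U$, $\sqrt V$, $\norm{B_j\xi}$ and $\norm{B_j(\xi-\xi')}$ has Euclidean Lipschitz constant at most $\sqrt{8/N_*}$ as a function of $(g,g')$. So its variance vanishes as $N\to\infty$, and it deviates from its mean by $\eps/2$ with probability at most $2\exp(-N_*\eps^2/64)$. A union bound proves (b).
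\end{proof}

\section{From Linear to Non-Linear Networks}\label{sec:nonlinear}

We cut the network after $k=\lceil\log\log L\rceil$ layers. Apply the notation of \S\ref{sec:DLN} with $n=L-k$ and $W_j=W^{(k+j)}$, and set
\[
\hat y(x)=\frac{y^{(k)}(x)}{\norm{y^{(k)}(x)}},\qquad\xi(x)=W_1\hat y(x),\qquad\rho(x,x')=(\hat y(x),\hat y(x')).
\]
If $y^{(k)}(x)=0$, take $\hat y(x)$ to be a fixed unit vector. The matrix $W_1$ is independent of $\hat y$ and of everything in \S\ref{sec:DLN}. Averaged over $W_1$ alone, $\xi(x)$ and $\xi(x')$ are standard Gaussian vectors with correlation $\rho(x,x')$.

\begin{proposition}\label{prop:normal}
Draw $x,x'$ from $\Pin$, independently of each other and of the weights, and write $\xi=\xi(x)$.
\begin{itemize}
\item[(a)] For every $\eps>0$, the event $|\rho(x,x')|>\eps$ is negligible.
\item[(b)] For all $\eps>0$ and $t\in(0,1)$, outside a negligible event,
\[
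\Big|\En(x)-\frac{U(\xi)}{\sqrt{\kappa+2V(\xi)}}\Big|\le\eps,\qquad
\max_{tL\le j\le n}\Big\lVert\sqrt L\,y^{(k+j)}(x)-\frac{B_j\xi}{\sqrt{\kappa+2V_j(\xi)}}\Big\rVert\le\eps .
\]
\item[(c)] For every $M$ there is a $K$ such that, for all large $L$ and then all large $N$, we have $\norm\xi_*\le K$ and $V(\xi)\ge1/K$ with probability at least $1-\exp(-MN_*)$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:normal}. Markov's inequality turns these annealed statements into quenched ones: for any prescribed $M$, the exceptional inputs or pairs typically have measure at most $\exp(-MN_*)$. In the same way, if a set $A$ depends only on $W_2,\dots,W_n,a$, then typically
\begin{equation}\label{eq:first}
\Pin\{\xi(x)\in A\}\le N\,\Gamma(A).
\end{equation}
The next lemma supplies the matching lower bound.

\begin{lemma}\label{lem:lower}
For $e\in(0,\pi/2)$ there is a $C$ such that, for each $\delta\in(0,1)$, typically
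\[
\Pin\{\xi(x)\in\Bx_e(2\delta)\}\ge\exp\big(-N_*(I(e)+C\delta)\big).
\]
\end{lemma}

\begin{proof}
Let $A=\Bx_e(\delta)$. By Lemmas \ref{lem:saddle} and \ref{lem:tilt}, typically $\Gamma(A)\ge\exp(-N_*(I(e)+C\delta))$. Fix a small $s>0$. By Proposition \ref{prop:normal}(a), typically $\Pin^{\otimes2}\{|\rho|>s\}\le\Gamma(A)^2$. Condition on all weights other than $W_1$, and suppose that these two bounds and \eqref{eq:op} hold.

The random variable $X(W_1)=\Pin\{\xi(x)\in A\}$ has mean $\Gamma(A)$. By Gaussian hypercontractivity \cite{Nelson}, two $\rho$-correlated standard Gaussian vectors both lie in $A$ with probability at most $\Gamma(A)^{2/(1+|\rho|)}$. Hence $\E X^2\le2\Gamma(A)^{2-2s}$. The Paley--Zygmund inequality gives
\[
\mathbb P\{X\ge\Gamma(A)/2\}\ge\Gamma(A)^{2s}/8\ge\exp(-CsN_*).
\]
Apply Gaussian concentration to the distance from $\sqrt NW_1$ to this event. With probability tending to one, there is a matrix $W_1'$ with $X(W_1')\ge\Gamma(A)/2$ at Frobenius distance at most $C\sqrt{sN_*/N}=C\sqrt{s/L}$ from $W_1$. By \eqref{eq:op},
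\[
\norm{(W_1-W_1')\hat y(x)}_*\le C\sqrt s\qquad\text{for every }x .
\]
If $s$ is small enough, $W_1'\hat y(x)\in A$ therefore implies $\xi(x)\in\Bx_e(2\delta)$.
\end{proof}

\section{The Ground State}\label{sec:ground}

Section \ref{sec:nonlinear} says nothing about sets of inputs with volume of order $\exp(-N)$, and much deeper minima could lie in such sets. We now rule this out.

\begin{proposition}\label{prop:upper}
For every $\eps>0$, typically $\sup_x|\En(x)|\le\pi/2+\eps$.
\end{proposition}

\subsection{Two Numbers per Layer}

We track the norm $r$ of an activation vector and its inner product $w$ with a fresh Gaussian vector. For $r,w\ge0$, call $(r',w')$ a \emph{successor} of $(r,w)$ if
\[
r'^2=\E\,\sigma(rg+\zeta)^2,\qquad w'=|\E\,h\,\sigma(rg+\zeta)|,\qquad\E\zeta^2\le w^2 .
\]
Here $g,h$ are independent standard Gaussians, and $\zeta$ is any random variable on the same probability space. Let $S=\sup|\sigma|$ and $\cK_1=[0,S]^2$. Let $\cK_{\ell+1}\subset[0,S]^2$ be the closure of the set of successors of points of $\cK_\ell$.

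\begin{lemma}\label{lem:gordon}
Fix $\ell$, and let $h\in\R^N$ be a standard Gaussian vector independent of the first $\ell$ layers. As $N\to\infty$,
\[
\sup_x\operatorname{dist}\Big(\big(\norm{y^{(\ell)}(x)},\,|(h,y^{(\ell)}(x))|\big),\ \cK_\ell\Big)\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
We use Gordon's min--max inequality \cite[Lemma 3.1]{Gordon} (see also \cite{TOH}) in the following form. For a weight matrix $W$, compact sets $Y,Z\subset\R^N$, and independent standard Gaussian vectors $g,h$,
\begin{equation}\label{eq:gordon}
\mathbb P\{\exists y\in Y:Wy\in Z\}\le2\,\mathbb P\big\{\exists(y,z)\in Y\times Z:\ \big\lVert z-\norm yg\big\rVert\le|(h,y)|\big\}.
\end{equation}
This is the comparison of $\min_{y,z}\max_{\norm u=1}(u,Wy-z)$ with $\min_{y,z}\max_{\norm u=1}[(u,\norm yg-z)+(h,y)]$. It requires no convexity.

The case $\ell=1$ is clear. For the induction step, let $h'$ be the fresh vector for layer $\ell+1$, and condition on $h'$ and the first $\ell$ layers. Let $Y$ be the closure of the range of $y^{(\ell)}$. Let $Z$ be the set of $z$ with $\norm z\le3S$ for which $(\norm{\sigma(z)},|(h',\sigma(z))|)$ is at distance at least $\eps$ from $\cK_{\ell+1}$. Since $\norm W_{\rm op}\le3$ with probability tending to one, it is enough to show that the event on the right of \eqref{eq:gordon} has vanishing unconditional probability.

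Two things hold with probability tending to one. The pairs $(\norm y,|(h,y)|)$, $y\in Y$, are all within $o(1)$ of $\cK_\ell$. The empirical law of $(g_i,h_i')$ is within $o(1)$ of the standard Gaussian in quadratic Wasserstein distance. Suppose that, for infinitely many $N$, some realization with these properties admits a pair $(y,z)$ as in \eqref{eq:gordon}. Along a subsequence, $(\norm y,|(h,y)|)\to(r,w)\in\cK_\ell$, and the empirical law of $(g_i,h_i',z_i-\norm yg_i)$ converges weakly to the law of a triple $(g,h',\zeta)$. Fatou's lemma gives $\E\zeta^2\le w^2$. Since $\sigma$ is bounded and continuous, $(\norm{\sigma(z)},|(h',\sigma(z))|)$ converges to a successor of $(r,w)$. This contradicts $z\in Z$.
\end{proof}

Let $\bar r_\ell$ and $\bar w_\ell$ be the largest values of the two coordinates on $\cK_\ell$. Taking $h=a$ in the lemma gives $\sup_x|\En(x)|\le L\bar w_L+o(1)$ in probability. It remains to prove the deterministic bound
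\begin{equation}\label{eq:goal}
\limsup_{L\to\infty}L\bar w_L\le\pi/2 .
\end{equation}

\subsection{A Riccati Barrier}

We first show that $\bar w_\ell$ decreases to zero and that $\bar r_\ell\to0$. Consider a successor of a point of $\cK_\ell$, and let $F=\sigma(rg+\zeta)-\sigma(rg)$. Then $|F|\le\min(|\zeta|,2S)$. After changing the sign of $h$ if necessary, $w'=\E hF\le w$. With $s=\bar w_\ell$,
\[
\E(s|h|-2S)_+^2\le\E(sh-F)^2\le2s(s-w').
\]
The left side is positive and increasing for $s>0$, so $\bar w_\ell$ cannot have a positive limit. Next, $r'\le\sqrt{\cV(r^2)}+w$. So $\bar r=\limsup\bar r_\ell$ satisfies $\bar r^2\le\max_{K\le\bar r^2}\cV(K)$, which forces $\bar r=0$.

Near the origin we use the following inequality, proved in Appendix \ref{app:step}.

\begin{lemma}\label{lem:step}
Fix $\vartheta\in(0,1/2)$ and $K\ge1$. There is a $p_0>0$ with the following property. Suppose that $0<p\le p_0$, that $p^2/4\le\alpha\le Kp^2$, and that $w^2+\vartheta r^4-pr^2\le\alpha$. Then every successor of $(r,w)$ satisfies
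\[
w'^2+\vartheta r'^4-p'r'^2\le\alpha-(1-\vartheta)\alpha p,\qquad\text{where }p'=p-2(1-\vartheta)\alpha .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Fix $\vartheta$, take $K=1/4+\vartheta^{-2}$, and decrease $p_0$ so that $2Kp_0<1$. Put
\[
\omega=\frac\pi{2(1-2\vartheta)L},\qquad E_p=\big\{(r,w):w^2+\vartheta r^4-pr^2\le p^2/4+\omega^2\big\}.
\]
Since $\cK_\ell$ shrinks to the origin, $\cK_{\ell_0}\subset E_{p_0}$ for some $\ell_0$ independent of $L$.

Suppose that $\cK_\ell\subset E_p$ with $\vartheta\omega\le p\le p_0$. Apply Lemma \ref{lem:step} with $\alpha=p^2/4+\omega^2$. Because $\alpha-(1-\vartheta)\alpha p\le p'^2/4+\omega^2$, we get $\cK_{\ell+1}\subset E_{p'}$. Moreover $0<p'<p$, and
\[
\int_{p'}^p\frac{ds}{s^2/4+\omega^2}\ge2(1-\vartheta),\qquad\text{whereas}\qquad\int_0^\infty\frac{ds}{s^2/4+\omega^2}=\frac\pi\omega .
\]
So $p$ falls below $\vartheta\omega$ within $\pi/(2(1-\vartheta)\omega)=(1-2\vartheta)L/(1-\vartheta)$ steps. For large $L$ this happens at a layer $\ell\le L$. Maximizing $pr^2-\vartheta r^4$ over $r$ then gives
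\[
\bar w_L^2\le\bar w_\ell^2\le\omega^2+\frac{p^2}4+\frac{p^2}{4\vartheta}\le(1+\vartheta)\omega^2 .
\]
Letting $\vartheta\to0$ proves \eqref{eq:goal}.
\end{proof}

\section{Thermodynamics and Large Deviations}\label{sec:thermo}

\subsection{Evaluating the Entropy}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Take $e'\in(e,\pi/2)$. For small $\delta$, Proposition \ref{prop:normal}(b) shows that every non-exceptional input with $\xi(x)\in\Bx_{e'}(2\delta)$ has $\En(x)\ge e$. The lower bound follows from Lemma \ref{lem:lower} on letting $\delta\to0$ and $e'\to e$.

For the upper bound, fix $\eps\in(0,e)$ and $M>I(e)$. By Proposition \ref{prop:normal}(b,c), apart from a set of measure at most $\exp(-MN_*)$, each input with $\En(x)\ge e$ has $(U,V)$ in the compact set
\[
\big\{(u,v):\ |u|\le K,\quad1/K\le v\le K^2,\quad u\ge(e-\eps)\sqrt{\kappa+2v}\big\}.
\]
At each point of this set, Lemma \ref{lem:saddle} provides an $\omega$ with $J(u,v;\omega)\ge I(e-\eps)$. By Lemma \ref{lem:tilt}(a), a sufficiently small box around that point typically has $\Gamma$-measure at most $\exp(-N_*(I(e-\eps)-\eps))$. Finitely many such boxes, chosen independently of $N$ and $L$, cover the set. Apply \eqref{eq:first} to each of them and let $\eps\to0$.
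\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ground}]
By Theorem \ref{thm:entropy}, the set $\{\En\ge e\}$ is typically nonempty for each $e<\pi/2$. The reverse bound is Proposition \ref{prop:upper}.
\end{proof}

\subsection{Free Energy and Replica Symmetry}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
We have $Z_\beta=\int\exp(N_*\beta\En)\,d\Pin$. Since $\En$ is odd, $Z_\beta\ge1$, and typically $\sup\En\le2$. Thus sets of inputs or of pairs with measure at most $\exp(-(4\beta+1)N_*)$ have vanishing Gibbs probability. We may therefore discard the exceptional sets of Proposition \ref{prop:normal}, with $K=K(\beta)$ and with arbitrarily small tolerances in parts (a) and (b).

\emph{Free energy.} Let $\Phi=\beta e-I(e)$. Theorem \ref{thm:entropy} gives $N_*^{-1}\log Z_\beta\ge\Phi-\delta$ typically, for every $\delta>0$. By Lemma \ref{lem:saddle} and the strict convexity of $I$,
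\[
\frac{\beta u}{\sqrt{\kappa+2v}}-J^*(u,v)\le\Phi,
\]
and the inequality is strict unless $(u,v)=(u_e,v_e)$. Cover $[-K,K]\times[1/K,K^2]$ by finitely many small boxes as in the previous proof. This gives $N_*^{-1}\log Z_\beta\lto\Phi$.

Now remove a neighborhood of $(u_e,v_e)$ from the rectangle and cover the rest. Finiteness of the cover gives a uniform gap in the strict inequality. Hence, for every $\delta>0$, the Gibbs probability that $\xi(x)\notin\Bx_e(\delta)$ is typically exponentially small in $N_*$. In particular $\En(x_1)\lto e$.

\emph{Overlaps.} Fix $\eps>0$. We will choose $\delta$ small in terms of $\eps$, and then $s<1/2$ small in terms of both. Let $A$ be the set of pairs in $\Bad_e(2\eps)\cap\Bx_e(\delta)^2$ whose members both have $\norm\cdot_*\le K$. Fix inputs $x,x'$ with $|\rho(x,x')|\le s$, and write $\xi=\xi(x)$ and $\xi'=\xi(x')$. With respect to $W_1$, the vector
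\[
\xi''=\frac{\xi'-\rho\,\xi}{\sqrt{1-\rho^2}}
\]
is a standard Gaussian independent of $\xi$. If $(\xi,\xi')\in A$, then $\norm{\xi''-\xi'}_*\le2sK$. For small $s$ it follows that $(\xi,\xi'')\in\Bad_e(\eps)\cap\Bx_e(2\delta)^2$. By both parts of Lemma \ref{lem:tilt}, the probability of this over $W_1$ is at most
\[
\exp\big(-N_*(2I(e)-C\delta+\eps^2/100)\big).
\]
By Markov's inequality, the pairs $(x,x')$ with $|\rho|\le s$ and $(\xi,\xi')\in A$ typically have $\Pin^{\otimes2}$-measure at most $N$ times this bound. Each non-exceptional such pair has Boltzmann weight at most $\exp(N_*(2\beta e+C\delta))$. Dividing by $Z_\beta^2$, their Gibbs probability is at most
\[
N\exp\big(N_*(C\delta-\eps^2/100)\big),
\]
which tends to zero if $\delta$ is small.

So, typically, $(\xi(x_1),\xi(x_2))\notin\Bad_e(2\eps)$, for any $\eps>0$. With $j=\lfloor tL\rfloor-k$ this gives
\[
(B_j\xi(x_a),B_j\xi(x_b))\lto c_0(t)\delta_{ab}+q_0(t),\qquad\kappa+2V_j(\xi(x_a))\lto D(t).
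\]
Proposition \ref{prop:normal}(b), applied with $t/2$, converts these into the stated limits of the overlaps.
\end{proof}

\section{Conclusion}

At large depth, the landscape of an MLP satisfying \eqref{eq:sigma} depends on the activation only through $\sigma'''(0)$. Its energy and entropy are both of order $N/L$, and one angle $e\in(0,\pi/2)$ determines the energy, the entropy and the overlaps.

The results have limits. The width diverges before the depth, and the hidden layers have equal widths. Replica symmetry is proved as $L\to\infty$ at fixed temperature, so RSB at finite depth is not excluded, provided that its effect on the rescaled overlaps vanishes with $L$. Shaped networks with $\psi>0$ are not covered. Neither are activations with $\sigma''(0)\ne0$, or ReLU. For these the non-linear remainder in Appendix \ref{app:normal} is as large as the radial gain, and it would be interesting to know whether a glass phase then survives at infinite depth.

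\begin{thebibliography}{99}
\bibitem{WH} M. Winer and B. Hanin, ``Deep neural nets as Hamiltonians,'' arXiv:2503.23982, 2025.
\bibitem{RYH} D. A. Roberts, S. Yaida and B. Hanin, \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.
\bibitem{OAI} OpenAI, ``The free energy of the spherical random perceptron,'' preprint, github.com/openai/math, 2026.
\bibitem{CM} H.-B. Chen and J.-C. Mourrat, ``On Hamilton--Jacobi equations and perceptron models,'' arXiv:2611.20870, 2026.
\bibitem{Martens} J. Martens et al., ``Rapid training of deep neural networks without skip connections or normalization layers using deep kernel shaping,'' arXiv:2110.01765, 2021.
\bibitem{LNR} M. B. Li, M. Nica and D. M. Roy, ``The neural covariance SDE: shaped infinite depth-and-width networks at initialization,'' \emph{NeurIPS}, 2022.
\bibitem{HZ} B. Hanin and A. Zlokapa, ``Bayesian inference with deep weakly nonlinear networks,'' arXiv:2405.16630, 2024.
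\bibitem{Macci} C. Macci, B. Pacchiarotti, K. Papagiannouli, G. L. Torrisi and D. Trevisan, ``Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations,'' arXiv:2601.18276, 2026.
\bibitem{GSB} R. Giryes, G. Sapiro and A. M. Bronstein, ``Deep neural networks with random Gaussian weights: a universal classification strategy?'' arXiv:1504.08291, 2015.
\bibitem{Dirksen} S. Dirksen, P. Finke, P. Geuchen, D. St\"oger and F. Voigtlaender, ``Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks,'' arXiv:2506.19695, 2025.
\bibitem{DFZ} J. Dick, M. Feischl and F. Zehetgruber, ``High probability derivative bounds for random tanh neural networks on a hypercube,'' arXiv:2608.26526, 2026.
\bibitem{Gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
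\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, ``Regularized linear regression: a precise analysis of the estimation error,'' \emph{COLT}, 2015.
\bibitem{Stojnic} M. Stojnic, ``Deep ReLU networks -- injectivity capacity upper bounds,'' arXiv:2412.19677, 2024.
\bibitem{Frieze} A. M. Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, vol. 81, 1990.
\bibitem{DF} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol. 12, 1984.
\bibitem{RV} B. Rider and B. Valk\'o, ``Matrix Dufresne identities,'' \emph{Int. Math. Res. Not.}, 2016.
\bibitem{GBL} T. Gauti\'e, J.-P. Bouchaud and P. Le Doussal, ``Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential,'' \emph{J. Phys. A}, vol. 54, 2021.
\bibitem{BBCC} T. Banica, S. T. Belinschi, M. Capitaine and B. Collins, ``Free Bessel laws,'' \emph{Canad. J. Math.}, vol. 63, 2011.
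\bibitem{Schultz} H. Schultz, ``Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases,'' \emph{Probab. Theory Related Fields}, vol. 131, 2005.
\bibitem{Nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, 1973.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\appendix

\section{Linearizing the Network}\label{app:normal}

This appendix proves Proposition \ref{prop:normal}. Here $o(1)$ refers to $L\to\infty$, uniformly in $N$ and in the layer. We use Bernstein's inequality \cite[Theorem 2.10]{BLM} in the following form. If $\E|X|^q\le v\,C^qq!$ for all integers $q\ge2$, then the average of $N$ independent copies of $X$ differs from its mean by more than $\sqrt v\,s+s^2$ with probability at most $2\exp(-cNs^2)$, where $c$ depends only on $C$.

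\subsection{The First $k$ Layers}

Let $K_0=\tau$ and $K_{j+1}=\cV(K_j)$. The function $1/\cV(K)-1/K$ is positive and continuous, and it tends to $2$ as $K\to0$. So $1/K_k-1/\tau$ lies between $ck$ and $Ck$. Thus $K_k\to0$ and $1/(LK_k)\to\kappa$.

Let $y,y'$ be the activations of $x,x'$ at some layer, with norms $r,r'>0$ and cosine $\rho$. Given $y,y'$, the coordinates of $(Wy,Wy')$ are independent copies of $(rg,r'g')$, where $g,g'$ are standard Gaussians with correlation $\rho$. Since $|\sigma(z)|\le|z|$, the three averages
\[
\norm{\sigma(Wy)}^2/r^2,\qquad\norm{\sigma(Wy')}^2/r'^2,\qquad(\sigma(Wy),\sigma(Wy'))/rr'
\]
are within $L^{-1/4}$ of their means except with probability $6\exp(-cN/\sqrt L)$. The same holds for $\norm x^2$, $\norm{x'}^2$ and $(x,x')$. The union of these exceptional events over the first $k$ layers is negligible.

For bounded $K>0$, the ratio $\cV(K)/K$ is bounded below and $\log\cV(K)$ is Lipschitz in $\log K$. Since $\sigma$ is odd, its Hermite expansion has no constant term, and therefore
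\[
|\E\,\sigma(rg)\sigma(r'g')|\le|\rho|\sqrt{\cV(r^2)\cV(r'^2)} .
\]
By induction, both the cosine at layer $j\le k$ and $\log(\norm{y^{(j)}}^2/K_j)$ are at most $C^{j+1}L^{-1/4}=o(1)$ in absolute value. This proves part (a). It also shows that, outside a negligible event, $r_0=\norm{y^{(k)}(x)}$ satisfies
\begin{equation}\label{eq:r0}
r_0=o(1),\qquad1/(Lr_0^2)=\kappa+o(1).
\end{equation}

\subsection{The Remaining Layers}

Condition on $y^{(k)}(x)$ satisfying \eqref{eq:r0}. Write $y_j=y^{(k+j)}(x)$ and $r_j=\norm{y_j}$. Put $X_0=y_0$ and $X_j=W_jX_{j-1}=r_0B_j\xi$. Split the activation into its best linear approximation and a remainder:
\[
\sigma(rg)=r\,m(r)\,g+r\,f_r(g),\qquad m(r)=\E[g\,\sigma(rg)]/r=1-r^2+O(r^4).
\]
Then $\E gf_r(g)=0$ and $r^2m(r)^2\le\cV(r^2)$. Also $|f_r(g)|\le2|g|$ and $|f_r(g)|\le Cr^2(|g|+|g|^3)$.

Let $\Pi_j=\prod_{i<j}m(r_i)$ and $\Delta_j=y_j-\Pi_jX_j$, so that $\Delta_0=0$. At step $j$, write $r=r_{j-1}$ and
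\[
g=W_jy_{j-1}/r,\qquad g'=W_j\Delta_{j-1}/\norm{\Delta_{j-1}},\qquad g''=W_jX_{j-1}/\norm{X_{j-1}},
\]
with $g'=g$ if $\Delta_{j-1}=0$. Then
\begin{equation}\label{eq:Delta}
\Delta_j=m(r)\norm{\Delta_{j-1}}\,g'+r\,f_r(g).
\end{equation}
Given the earlier layers, the triples $(g_i,g_i',g_i'')$ are independent and identically distributed. They are jointly Gaussian with standard marginals. In particular, $\E g_i'f_r(g_i)=0$.

\emph{A budget for fluctuations.} Let $\eps_j$ be the smallest $s\ge0$ such that
\begin{itemize}
\item $\norm{g'}^2$, $\norm{g''}^2$ and $\norm{\sigma(rg)}^2/r^2$ are within $s+s^2$ of their conditional means, and
\item $(g',f_r(g))$ and $\norm{f_r(g)}^2$ are within $rs+s^2$ of their conditional means.
\end{itemize}
Set $\eps_j=0$ if $r=0$; this will not occur on the event used below. All five summands are uniformly sub-exponential. The last two have $L^2$ norm at most $Cr^2$, so for them Cauchy--Schwarz gives
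\[
\E|X|^q\le(\E X^2)^{1/2}(\E|X|^{2q-2})^{1/2}\le r^2C^qq!\,.
\]
By Bernstein's inequality, $\eps_j>s$ has conditional probability at most $10\exp(-cNs^2)$. The conditional mean of $\exp(cN\eps_j^2/2)$ is then at most $11$, and so
\begin{equation}\label{eq:budget}
\mathbb P\Big\{\sum_j\eps_j^2>M'/L\Big\}\le11^L\exp(-cM'N_*/2).
\end{equation}
Fix $M'$ and work on the complementary event, allowing constants to depend on $M'$. There $\sum_j\eps_j\le\sqrt{M'}$ and $\max_j\eps_j=o(1)$.

\emph{Norms.} We have $\norm{X_j}^2=(1+O(\eps_j))\norm{X_{j-1}}^2$, so
\begin{equation}\label{eq:Bbounds}
1/C\le\norm{B_j\xi}\le C\qquad\text{for all }j.
\end{equation}
Similarly $r_j^2\le(1+2\eps_j)r_{j-1}^2$, so every $r_j$ is at most $Cr_0=o(1)$. Hence $r_j^2=(1+O(\eps_j))\cV(r_{j-1}^2)$, which implies $r_j^{-2}\ge(1-C\eps_j)(r_{j-1}^{-2}+1)$. Iterating,
\begin{equation}\label{eq:rbounds}
r_j^2\le\frac C{r_0^{-2}+j},\qquad\sum_jr_j^4\le Cr_0^2 .
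\end{equation}

\emph{The remainder.} Let $\Theta_j=\norm{\Delta_j}/r_j$. Take the squared norm of \eqref{eq:Delta} and divide by $r_j^2$. Using $r^2m(r)^2\le\cV(r^2)$ and $\E f_r^2\le Cr^4$, we obtain
\[
\Theta_j^2\le(1+C\eps_j)\Theta_{j-1}^2+C(1+\Theta_{j-1})\big(r_{j-1}\eps_j+\eps_j^2+r_{j-1}^4\big).
\]
The last factor sums over $j$ to at most $C(r_0+1/L)$. By induction on $j$, $\Theta_j$ stays below $1$, and $\Theta_j^2\le C(r_0+1/L)=o(1)$.

\emph{The gain.} We now know that $\Pi_j\norm{X_j}=(1+o(1))r_j$ and $r_{j-1}=(1+o(1))r_j$. Therefore
\[
\Pi_j^{-2}-\Pi_{j-1}^{-2}=\Pi_j^{-2}\big(1-m(r_{j-1})^2\big)=(2+o(1))\norm{X_j}^2 .
\]
Summing gives $\Pi_j^{-2}=(1+o(1))(1+2Lr_0^2V_j)$, that is,
\[
\sqrt L\,\Pi_jX_j=(1+o(1))\frac{B_j\xi}{\sqrt{1/(Lr_0^2)+2V_j}} .
\]
For $j\ge tL$, \eqref{eq:Bbounds} gives $V_j\ge t/C$, and \eqref{eq:rbounds} gives $\sqrt L\norm{\Delta_j}\le C\Theta_j/\sqrt t=o(1)$. With \eqref{eq:r0}, this shows that the maximum in part (b) is $o(1)$.

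\emph{The output.} Let $z=\sqrt L\,y_n-B_n\xi/\sqrt{\kappa+2V}$, so that $\norm z=o(1)$. Given $x$ and the hidden layers,
\[
\En(x)-U/\sqrt{\kappa+2V}=-\sqrt L\,(a,z)
\]
is a centered Gaussian with variance $\norm z^2/N_*=o(1)/N_*$. Likewise $U$ is a centered Gaussian with variance at most $C/N_*$. Since $M'$ in \eqref{eq:budget} is arbitrary, Gaussian tail bounds and \eqref{eq:Bbounds} give parts (b) and (c). \qed

\section{One Step of the Barrier}\label{app:step}

This appendix proves Lemma \ref{lem:step}. All $O$ and $o$ estimates are for $p\to0$ and depend only on $\vartheta$, $K$ and $\sigma$.

Increasing $w$ enlarges the set of successors, so we may assume that $w^2+\vartheta r^4-pr^2=\alpha$. Then $r^2=O(p)$ and $w=O(p)$. Writing $\Psi=w'^2+\vartheta r'^4-pr'^2$, we must prove
\begin{equation}\label{eq:claim}
\Psi\le\alpha-(1-\vartheta)\,\alpha\,(p+2r'^2).
\end{equation}
Let $F=\sigma(rg+\zeta)-\sigma(rg)$, so that $|F|\le|\zeta|$. We may assume that $w'=\E hF$. Put
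\[
s^2=\E F^2,\qquad\hat r^2=\cV(r^2),\qquad u=\E[\sigma(rg)F]/\hat r,
\]
with $u=0$ if $r=0$. The variables $h$ and $\sigma(rg)/\hat r$ are orthonormal, so $w'^2+u^2\le s^2\le w^2$. The loss $\lambda=\sqrt{w^2-w'^2}$ therefore satisfies
\begin{equation}\label{eq:loss}
\lambda^2\ge u^2+(w^2-s^2).
\end{equation}
Let $\Delta=r'^2-r^2$ and $\tilde p=p-2\vartheta r^2=O(p)$. Expanding,
\begin{equation}\label{eq:Psi}
\Delta=2\hat ru+s^2-2r^4+O(p^3),\qquad\Psi=\alpha-\lambda^2-\tilde p\,\Delta+\vartheta\Delta^2 .
\end{equation}
In particular $\Delta=O(\sqrt p\,\lambda+p^2)$ and $r'^2=O(p)$, and
\[
\Psi\le\alpha-(1-O(p))\lambda^2+O(p^{3/2}\lambda+p^3).
\]
The right side of \eqref{eq:claim} is $\alpha-O(p^3)$. So \eqref{eq:claim} holds whenever $\lambda\ge Cp^{3/2}$, for a large enough constant $C$.

Assume from now on that $\lambda=O(p^{3/2})$. Then
\[
\Delta=O(p^2),\qquad s^2=w^2+O(p^3),\qquad\E(F-w'h)^2=s^2-w'^2=O(p^3).
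\]
Thus $F$ is close to a multiple of $h$. It cannot be concentrated where $g$ is small, so it must feel the contraction of $\sigma$. To quantify this, consider the event
\[
\Omega=\{|g|\le p^{-1/8},\ |\zeta|\le p^{3/4}\},
\]
which has probability $1-o(1)$. On $\Omega$, the mean value theorem gives $F=\sigma'(z)\zeta$ with $z=rg+O(p^{3/4})$. There $1-\sigma'(z)^2=2z^2+O(z^4)=2r^2g^2+o(p)$, uniformly. Since $\zeta^2\ge F^2$ everywhere,
\[
w^2-s^2\ge\E(\zeta^2-F^2)\ge2r^2\,\E[g^2F^2\mathbf 1_\Omega]-o(p^3).
\]
The $L^2$ norm of $g(F-w'h)\mathbf 1_\Omega$ is $O(p^{11/8})=o(p)$. Hence $\E[g^2F^2\mathbf 1_\Omega]=w^2+o(p^2)$, and \eqref{eq:loss} becomes
\[
\lambda^2\ge u^2+2r^2w^2-o(p^3).
\]
Insert this into \eqref{eq:Psi}, and use $-u^2-2\tilde p\,\hat ru\le\tilde p^{\,2}r^2$:
\[
\Psi\le\alpha+\tilde p^{\,2}r^2-2r^2w^2-\tilde p\,(w^2-2r^4)+o(p^3)=\alpha-(\tilde p+2r^2)(w^2-\tilde p\,r^2)+o(p^3).
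\]
The first factor is $p+2(1-\vartheta)r^2$, and the second is $\alpha+\vartheta r^4\ge\alpha$. Since $r'^2=r^2+O(p^2)$, we conclude that
\[
\Psi\le\alpha-(1-\vartheta)\,\alpha\,(p+2r'^2)-\vartheta\alpha p+o(p^3).
\]
Finally, $\vartheta\alpha p\ge\vartheta p^3/4$ absorbs the error when $p$ is small. This proves \eqref{eq:claim}. \qed

\end{document}
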